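# A LOWER TAIL BOUND FOR A QUADRATIC FORM IN TWO COUPLED INDEPENDENT SEQUENCES, WITH EXPONENTIAL RATES FOR NON-GAUSSIAN ARMA SPECTRA

Claude

*Autonomous unpublished manuscript*

Fix $0<p\le \frac12$ and $K\ge2$. Let $X=(X_1,\dots,X_n)$ have independent coordinates, each satisfying

$$(1)\qquad E|X_i|^p\le K,\quad\text{and the law of }X_i\text{ is at Lévy distance at least }1/K\text{ from every normal law.}$$

Point masses count as normal. Every non-normal law with a finite moment of some positive order satisfies (1) for suitable $p$ and $K$. Throughout, $c$ and $C$ denote positive constants depending only on $p$ and $K$.

Let $X'$ be a second random vector in $\mathbb R^n$ with independent coordinates, defined on the same probability space. Nothing is assumed about the laws of these coordinates, or about the dependence between $X$ and $X'$. For an invertible real $n\times n$ matrix $M$, consider the quadratic form

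$$S=|X-MX'|^2 .$$

Call a matrix *monomial* if it has exactly one nonzero entry in each row and column. If $M$ is monomial, $S$ can vanish identically. We measure the distance from this case by

$$(2)\qquad \Delta(M)=\inf_{G\text{ monomial}}\ \sum_{k=1}^n\min\{1,\,s_k(MG-I)^2\},$$

where the $s_k$ are singular values.

**THEOREM 1.** *Under (1), for every $n$, every invertible $M$ and every $X'$ as above,*

$$(3)\qquad Ee^{-S}\le e^{-c\Delta(M)} .$$

*In particular $P\{S\le\varepsilon\}\le\exp(\varepsilon-c\Delta(M))$ for all $\varepsilon\ge0$.*

Because the coupling is arbitrary, (3) can be turned by duality into a result on estimation. Call a pair $(a,b)$ of real polynomials of degree at most $q$ *admissible* if $K^{-1}\le|a|,|b|\le K$ on the unit circle. Their roots may lie on either side of the circle. Write $\alpha=b/a=\sum_{v\in\mathbb Z}\alpha_vz^v$ on $|z|=1$, and let

$$Y_k=\sum_v\alpha_vX_{k-v},$$

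where the $X_i$, $i\in\mathbb Z$, are independent with a common law $\mu$ satisfying (1). Transfer functions are compared up to scale and time shift, by the pseudometric

$$d(\alpha,\beta)=\inf_{\lambda\in\mathbb R,\ k\in\mathbb Z}\|\alpha-\lambda z^k\beta\|_2/\|\alpha\|_2 .$$

Here norms refer to normalized Lebesgue measure on the circle. By the Cauchy–Schwarz inequality, the normalized spectral densities $|\alpha|^2/\|\alpha\|_2^2$ and $|\beta|^2/\|\beta\|_2^2$ differ in $L^1$ by at most $2d(\alpha,\beta)$.

**THEOREM 2.** *Let $q\ge1$ and $n>4q$.*

*(i) For each $\mu$ satisfying (1) there is an estimator $\hat\alpha=\hat\alpha(Y_1,\dots,Y_n)$, depending on $\mu$, such that for every admissible $(a,b)$ and every $\varepsilon>0$*

$$(4)\qquad P\{d(\hat\alpha,\alpha)>\varepsilon\}\le\exp(Cq\log n-cn\varepsilon^2).$$

*(ii) There is an estimator depending only on $n,q,p,K$ such that for every $\mu$ satisfying (1), every admissible $(a,b)$ and every $\varepsilon>0$*

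$$(5)\qquad P\{d(\hat\alpha,\alpha)>\varepsilon\}\le\exp(Cq\log n+Cn^{1-p/12}-cn\varepsilon^2).$$

Hanson and Wright [12] were led to their inequality by the estimation of the spectral density of a moving average. They assumed symmetry and Gaussian-type tails. Wright [20] removed the symmetry, and the modern form of the inequality is in [16]. The usual quadratic statistics do need a tail assumption. For example, if $\alpha=1$ and $\mu$ is Student's law with three degrees of freedom, the event $X_1,X_2\in[n,2n]$ has only polynomially small probability, and it typically pushes the first sample autocorrelation above $1/3$. Theorem 2 shows that, for non-Gaussian ARMA processes, other estimators have exponential error bounds without symmetry, a variance or even a mean. They also recover the phase of $\alpha$, which covariances do not determine.

Earlier work on estimating noncausal or noninvertible filters uses higher cumulants [13], [18], entropy-type contrasts [8], stable likelihoods [3] or generalized spectra [9]. We know of no exponential bound under a hypothesis like (1).

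The qualitative fact behind Theorem 1 is that $X=MX'$ forces $M$ to be monomial. This is a form of the Darmois–Skitovich theorem; see [6]. Stability theorems such as [14] concern laws that are close to independent. Inequality (3) still gives information when $X$ and $MX'$ agree only with exponentially small probability, and its constant is free of the dimension. The closest result of this type known to us is that of Aaronson and Nguyen [1]. They describe the matrices that map a fraction $n^{-O(1)}$ of $\{-1,1\}^n$ into $\{-1,1\}^n$, including additive structure that we do not obtain. For an invertible matrix and any fraction $e^{-t}$, Theorem 1 gives $\Delta(M)\le Ct$.

The exponents have the right order in the following sense. Put $\Delta_0(M)=\inf_G\|MG-I\|_{HS}^2$, the infimum again being over monomial matrices. If the $X_i$ have variances at most $\sigma^2$, take $X'=G(X-EX)+M^{-1}EX$. Jensen's inequality then gives $\sup_{X'}Ee^{-S}\ge e^{-\sigma^2\Delta_0(M)}$. By Lemma 7, $\Delta_0$ and $\Delta$ are comparable for matrices of bounded condition number.

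For Theorem 2, let $\mu$ be the Student law above, with density $f$, and let $\theta=3\varepsilon\le\frac12$. The filters $1/(1-\theta z)$ and $1$ are at distance $\theta$. Since $(\log f)''$ is bounded, the relative entropy of the two samples is at most $nE\log[f(X_1)/f(X_1+\theta Y_0)]\le Cn\varepsilon^2$. By the Bretagnolle–Huber inequality, every estimator errs by more than $\varepsilon$ with probability at least $\frac14e^{-Cn\varepsilon^2}$ for one of these filters. We do not claim that the remainder terms in (4) and (5) are optimal, or that the estimators can be computed efficiently.

The monotone quantity in our proof comes from the heat flow proof of the Brascamp–Lieb inequality [5], [4]. We express it through estimation errors, as in [19]. For stability of that inequality with a given datum, see [2]. Hessians of smoothed log densities are used to characterize exact independence in [7]. The new steps are a harmonic extension, which eliminates the unknown laws of $X'$ and gives a dimension-free estimate, and the control of unequal weights by Lemma 3. The duality used for Theorem 2 is a discrete case of Strassen's [17], and the passage from tests to estimators follows Le Cam and Birgé.

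**PROOF OF THEOREM 1.** Write $D(W\|X)$ for the relative entropy of the laws of $W$ and $X$, and $H$ for discrete entropy. Let $T(V)$ be the relative entropy of $V$ with respect to the product of its marginals. This is also its least relative entropy with respect to any product law. The letter $Z$ denotes a standard normal variable or vector, independent of everything else.

We shall prove that every pair $(W,V)$ of random vectors in $\mathbb R^n$ satisfies

$$(6)\qquad \Delta(M)\le C\,\big[D(W\|X)+T(V)+E|W-MV|^2\big].$$

This implies (3). Indeed, give $(W,V)$ the density $e^{-S}/Ee^{-S}$ with respect to the law of $(X,X')$, and let $D^*$ be the relative entropy of the two pairs. Then $D^*+E|W-MV|^2=-\log Ee^{-S}$, while $D(W\|X)$ and $T(V)$ are both at most $D^*$.

Six lemmas prepare the proof of (6). The first two collect known facts.

LEMMA 1. *(a) $Eg(W)\le D(W\|X)+\log Ee^{g(X)}$.*

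*(b) If $\Lambda$ is discrete, the relative entropy of the conditional law of $W$ given $\Lambda$, with respect to the law of $X$, has mean at most $D(W\|X)+H(\Lambda)$.*

*(c) If $X$ has independent coordinates, then $\sum_iD(W_i\|X_i)\le D(W\|X)$. Moreover, for symmetric weights $w_{il}\ge0$,*

$$\sum_{i<l}w_{il}\,D\big((W_i,W_l)\|(X_i,X_l)\big)\le D(W\|X)\,\max_i\sum_{l\ne i}w_{il}.$$

*(d) If $U$ is integer valued and $m\ge1$, then $H(U)\le m^{-2}+2E[1_{\{U\ne0\}}\log(2m|U|)]$.*

Part (a) is the variational inequality for entropy, and (b) and (c) follow from the chain rule. Part (d) is Gibbs' inequality, since $\sum_{u\ne0}(2m|u|)^{-2}\le m^{-2}$.

Let $J(\xi,u)$ be the mutual information of $\xi$ and $\sqrt u\,\xi+Z$.

LEMMA 2. *(a) Let $\xi$ be a bounded random vector, or a real variable with a moment of positive order. Then $J(\xi,\cdot)$ is finite and concave, $J(\xi,0)=0$, and for $u>0$*

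$$J'(\xi,u)=\tfrac12E|\xi-E(\xi\mid\sqrt u\,\xi+Z)|^2 .$$

*In the real case, $J''(\xi,u)=-\frac12E[\operatorname{Var}(\xi\mid\sqrt u\,\xi+Z)^2]$.*

*(b) If $\xi=(\xi',\xi'')$ is bounded, then $J(\xi,u)\ge\frac12J(\xi',2u)+\frac12J(\xi'',2u)$.*

PROOF. For (a), see [10], [11] and [21]. By [15], the mutual information of $\xi$ and $(\sqrt{u_j}\,\xi_j+Z_j)_j$ has Hessian in $(u_j)$ with entries $-\frac12E[\operatorname{Cov}(\xi_j,\xi_k\mid\text{observation})^2]$. This matrix is negative semidefinite, and (b) is an instance of the resulting concavity. ∎

For a real variable $\eta$ and $\tau>0$, let $f$ be the density of $\eta+\sqrt\tau Z$, and put $m(z)=E(\eta\mid\eta+\sqrt\tau Z=z)$. Define

$$v_{\eta,\tau}(z)=m'(z)=1+\tau(\log f)''(z)=\operatorname{Var}(Z\mid\eta+\sqrt\tau Z=z).$$

This is jointly continuous in $z$, $\tau$ and the law of $\eta$, for the weak topology. It is positive unless $\eta$ is constant. Since $-\sqrt\tau\,v'_{\eta,\tau}$ is the conditional third central moment of $Z$, we have, for every $\eta$,

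$$(7)\qquad E\,v_{\eta,\tau}(\eta+\sqrt\tau Z)^2+\tau\,E\,v'_{\eta,\tau}(\eta+\sqrt\tau Z)^2\le C.$$

Note also that the laws satisfying (1) form a weakly compact set. For $t>0$ put

$$\Phi_\eta(t)=\int_1^2t\,J(\eta,\gamma/t)\,d\gamma=t^2\int_{1/t}^{2/t}J(\eta,u)\,du .$$

By Lemma 2(a), $\Phi_\eta$ is concave and nondecreasing.

LEMMA 3. *Let $X_0$ satisfy (1).*

*(a) If $\eta$ is bounded and $D_0=D(\eta+Z/\sqrt8\,\|\,X_0+Z/\sqrt8)$, then for $0<t<1$*

$$\Phi_\eta(t)-\Phi_\eta(\tfrac12)\le\Phi_{X_0}'(\tfrac12)(t-\tfrac12)-c(t-\tfrac12)^2+CD_0 .$$

*(b) There are $\varphi,\sigma_0>0$, depending only on $p$ and $K$, such that $\Phi'_{\sigma X_0}(\frac12)=\varphi$ for some $\sigma\in[\sigma_0,1]$.*

PROOF. (a) Let $1\le u\le8$, let $f$ be the density of $X_0+Z/\sqrt u$, and put $g=-\log f$. Then $f\le2$ and $\int(1+|x|)^pf\le C$. Hölder's inequality gives $\int f^{1-p/3}\le C$, so $\int e^{p|g|/3}f\le C$. Hence

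$$\log\int e^{\lambda(g-\int gf)}f\le C\lambda^2\qquad(|\lambda|\le p/6).$$

The relative entropy of $\eta+Z/\sqrt u$ with respect to $f$ is at most $D_0$. By Lemma 1(a), therefore, $|Eg(\eta+Z/\sqrt u)-\int gf|\le C(\sqrt{D_0}+D_0)$. The differential entropy of $\eta+Z/\sqrt u$ differs from $Eg(\eta+Z/\sqrt u)$ by at most $D_0$. Thus

$$|J(\eta,u)-J(X_0,u)|\le C(\sqrt{D_0}+D_0).$$

Differentiating the second expression for $\Phi$ gives the same bound for $|\Phi_\eta'-\Phi'_{X_0}|$ on $[\frac14,\frac34]$.

By compactness, $v_{X_0,1/u}$ is bounded below on each bounded interval, uniformly over (1) and $1\le u\le8$. So $J''(X_0,u)\le-c$, and

$$\Phi''_{X_0}(t)=\int_1^2\gamma^2t^{-3}J''(X_0,\gamma/t)\,d\gamma\le-c_0\qquad(\tfrac14\le t\le\tfrac34),$$

where $c_0>0$ depends only on $p$ and $K$. Since $\Phi_\eta'$ is nonincreasing, it follows that

$$\Phi'_\eta(t)\le\Phi_{X_0}'(\tfrac12)-\tfrac12c_0(t-\tfrac12)+C(\sqrt{D_0}+D_0)\qquad(\tfrac12\le t<1).$$

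The corresponding lower bound holds for $0<t\le\frac12$. Integrate, and absorb the term $C\sqrt{D_0}\,|t-\frac12|$ by the arithmetic–geometric mean inequality.

(b) Put $\varphi=c_0/4$. Then $\Phi'_{X_0}(\frac12)\ge\Phi'_{X_0}(\frac34)+\varphi\ge\varphi$. The quantity $\Phi'_{\sigma X_0}(\frac12)$ is continuous in $\sigma$ and at most $J(X_0,4\sigma^2)$. It therefore suffices to show that $J(X_0,u)\to0$ as $u\to0$, uniformly over (1). Let $U$ be $\sqrt uX_0$ rounded toward zero. By Lemma 1(d), for every $m\ge1$,

$$J(X_0,u)\le H(U)+\tfrac12E(\sqrt uX_0-U)^2\le m^{-2}+Cm^pu^{p/2}.\qquad∎$$

The next lemma is where normal laws must be excluded.

LEMMA 4. *There is $\delta_0>0$, depending only on $p$ and $K$, with the following property. Let $X_1,X_2$ be independent and satisfy (1). Let $\eta=(\eta_1,\eta_2)$ satisfy*

$$D(\eta+Z/\sqrt8\,\|\,(X_1,X_2)+Z/\sqrt8)\le\delta_0 .$$

*Let $(N_1,N_2)$ be centered normal and independent of $\eta$, with variances $\tau_1,\tau_2\in[\frac14,2]$ and any correlation. Then*

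$$E\big[v_{\eta_1,\tau_1}(\eta_1+N_1)-v_{\eta_2,\tau_2}(\eta_2+N_2)\big]^2\ge\delta_0 .$$

PROOF. Otherwise take counterexamples with $\delta_0\to0$, along which the laws of $X_1$, $X_2$ and $(N_1,N_2)$ converge. Pinsker's inequality and characteristic functions show that $\eta$ has the same limit law as $(X_1,X_2)$. By Fatou's lemma, in the limit

$$v_{X_1,\tau_1}(X_1+N_1)=v_{X_2,\tau_2}(X_2+N_2)\quad\text{a.s.}$$

Write $\mu$ for the law of $X_1$, and put $\tau=\tau_1$ and $v=v_{X_1,\tau}$, with $f$ and $m$ as above. Since $X_1$ is independent of $(X_2,N_1,N_2)$, every difference of two points of $\operatorname{supp}\mu$ is a period of $v$. If $v$ were constant, then $f$, and hence $\mu$, would be normal. So $v$ has a least positive period $a$, and $m(z+a)-m(z)$ is a constant $b>0$.

We claim that $b<a$. If not, then $(\log f)'(z+a)\ge(\log f)'(z)$ for all $z$. The sequence $k\mapsto\log f(z+ka)$ is then convex on $\mathbb Z$, so $\sum_kf(z+ka)=\infty$ for every $z$. This contradicts the integrability of $f$.

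Finally, $F(z)=\int e^{xz/\tau-x^2/(2\tau)}\mu(dx)$ satisfies $\tau F'/F=m$. Therefore $F(z+a)$ is a constant multiple of $e^{bz/\tau}F(z)$. By uniqueness of Laplace transforms, $\operatorname{supp}\mu=\operatorname{supp}\mu+b$. Thus $b$ is a period of $v$ smaller than $a$, a contradiction. ∎

LEMMA 5. *Let $\zeta=\xi+Z/\sqrt\gamma$ in a Euclidean space, where $\xi$ is bounded and $0<\gamma\le1$. Let $R_j$ be finitely many smooth functions and $B_j$ smooth vector fields, all bounded with bounded derivatives. Then, with everything evaluated at $\zeta$,*

$$\Big(E\sum_j\langle\nabla R_j,B_j\rangle\Big)^2\le E\sum_jR_j^2\ \cdot\ E\sum_j\big(|B_j|^2+\|\nabla B_j\|_{HS}^2\big).$$

PROOF. The density $\rho$ of $\zeta$ satisfies $\nabla^2\log\rho=\gamma^2\operatorname{Cov}(\xi\mid\zeta)-\gamma I\ge-I$. Put $\psi_j=-\operatorname{div}B_j-\langle B_j,\nabla\log\rho\rangle$. Integration by parts gives $E\langle\nabla R_j,B_j\rangle=ER_j\psi_j$ and

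$$E\psi_j^2=E\operatorname{tr}[(\nabla B_j)^2]-E\langle B_j,(\nabla^2\log\rho)B_j\rangle\le E\|\nabla B_j\|_{HS}^2+E|B_j|^2 .$$

Now apply the Cauchy–Schwarz inequality. ∎

Let $\Pi$ be the orthogonal projection of $\mathbb R^{2n}$ onto $\Gamma=\{(My,y):y\in\mathbb R^n\}$, and put $t_j=\Pi_{jj}$. Since $M$ is invertible, $0<t_j<1$. Until the end of the proof of Theorem 1, the indices $i,l$ run over $1,\dots,n$, and $j,k$ run over $1,\dots,2n$. For $x\in\mathbb R^{2n}$ let

$$B(x)=(I-\Pi)\operatorname{diag}(x)\,\Pi .$$

LEMMA 6. *After multiplying $M$ on the right by a positive diagonal matrix, we may assume that $t_j=\frac12$ for all $j>n$, and hence that $\sum_i(t_i-\frac12)=0$. There are then vectors $h^i\in\mathbb R^{2n}$ and symmetric weights $w_{il}\ge0$, with $\ell_i=\sum_{l\ne i}w_{il}\le\frac14$, for which the following hold. For every $x\in\mathbb R^{2n}$, the vector $\tilde x=\sum_ix_ih^i$ satisfies*

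$$(8)\qquad\langle B(x),B(\tilde x)\rangle_{HS}=\|B(\tilde x)\|_{HS}^2=\sum_{i<l}w_{il}(x_i-x_l)^2 .$$

*Furthermore*

$$(9)\qquad\Delta(M)\le60\sum_i\big[(t_i-\tfrac12)^2+4\ell_i\big].$$

PROOF. Over positive diagonal matrices $G$, minimize $\log\det(I+GM^TMG)-\log\det G$. If $s$ is the least singular value of $M$, this function is at least $\sum_i\log(G_{ii}^{-1}+s^2G_{ii})$, so a minimum exists. Its stationarity equations say that $(I+GM^TMG)^{-1}$ has all diagonal entries equal to $\frac12$. This matrix is the lower right block of the projection belonging to $MG$. Since $\operatorname{tr}\Pi=n$, the first assertion follows.

Because $\sum_k\Pi_{jk}^2=t_j$, we have

$$Q(x,y):=\langle B(x),B(y)\rangle_{HS}=\sum_{j<k}\Pi_{jk}^2(x_j-x_k)(y_j-y_k).$$

This is the energy form of the graph on $\{1,\dots,2n\}$ with edge weights $\Pi_{jk}^2$. Every component of the graph meets $\{1,\dots,n\}$. Otherwise some $\Pi e_j$ would be a nonzero vector of $\Gamma$ whose first $n$ coordinates vanish.

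Let $h^i$ be the unique vector with $h^i_l=1_{\{l=i\}}$ that is harmonic at each $j>n$. By the maximum principle, $h^i\ge0$ and $\sum_ih^i\equiv1$. Also $Q(h^i,y)=0$ whenever the first $n$ coordinates of $y$ vanish. For $l\ne i$ put

$$w_{il}=-Q(h^i,h^l)=-Q(h^i,e_l)=\sum_k\Pi_{lk}^2h^i_k\ge0 .$$

Then (8) holds, and $\ell_i=Q(h^i,h^i)\le Q(e_i,e_i)=t_i(1-t_i)\le\frac14$.

To prove (9), put $\epsilon_i=(t_i-\frac12)^2+4\ell_i$ and $A_i=\{j>n:h^i_j>\frac12\}$. These sets are disjoint. Keeping only the edges at $i$ in $Q(h^i,h^i)$ gives

$$\sum_{k\notin A_i\cup\{i\}}\Pi_{ik}^2\le4\ell_i .$$

Since $\sum_{k\ne i}\Pi_{ik}^2=\frac14-(t_i-\frac12)^2$, we obtain $\sum_{k\in A_i}\Pi_{ik}^2\ge\frac14-\epsilon_i$. Thus at most $4\sum\epsilon_i$ of the $A_i$ are empty. As $\sum|A_i|\le n$, at most as many have two or more elements.

Choose a bijection $\pi$ from $\{1,\dots,n\}$ to $\{n+1,\dots,2n\}$ with $A_i=\{\pi(i)\}$ whenever $|A_i|=1$. For such $i$ we have $1-2|\Pi_{i\pi(i)}|\le1-4\Pi_{i\pi(i)}^2\le4\epsilon_i$. Hence

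$$\sum_i(1-2|\Pi_{i\pi(i)}|)\le12\sum_i\epsilon_i .$$

Let $P$ be a signed permutation matrix whose entry at $(i,\pi(i)-n)$ has the sign of $\Pi_{i\pi(i)}$. The left side above equals

$$\|(I,\,-P)\,\Pi\|_{HS}^2=\|(M-P)(I+M^TM)^{-1/2}\|_{HS}^2 .$$

With $F=M-P$ we have $I+M^TM\le3I+2F^TF$. The last expression is therefore at least

$$\sum_i\frac{s_i(F)^2}{3+2s_i(F)^2}\ge\tfrac15\sum_i\min\{1,s_i(MP^{-1}-I)^2\}\ge\tfrac15\Delta(M).\qquad∎$$

We turn to (6), assuming that its right side is finite. We first make three reductions.

- By conditioning on $|V|\le r$, using Lemma 1(b) and letting $r\to\infty$, we may assume that $V$ is bounded.
- By Lemma 3(b), we may assume that $\Phi'_{X_i}(\frac12)$ does not depend on $i$. To arrange this, replace $X,W,M$ by $\Sigma X,\Sigma W,\Sigma M$, where $\Sigma$ is diagonal with entries in $[\sigma_0,1]$. The right side of (6) does not increase. We have $\Delta(M)\le\sigma_0^{-2}\Delta(\Sigma M)$, because $MG\Sigma-I=\Sigma^{-1}(\Sigma MG-I)\Sigma$. By compactness, (1) persists with a larger $K$.
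- By rescaling the coordinates of $V$, we may assume that $M$ is normalized as in Lemma 6.

Put $L=D(W\|X)+T(V)+4E|W-MV|^2$ and $\xi=(MV,V)\in\Gamma$. Compare $(W,MV+Z/\sqrt8)$ with $(X,X+Z/\sqrt8)$. The chain rule and convexity give

$$(10)\qquad D(MV+Z/\sqrt8\,\|\,X+Z/\sqrt8)\le L .$$

Let $D_i$ and $D_{il}$ be the relative entropies of the one- and two-dimensional marginals in (10). By Lemma 1(c), $\sum D_i\le L$ and $\sum_{i<l}w_{il}D_{il}\le L/4$.

Define

$$\Psi(\gamma)=\sum_jt_jJ(\xi_j,\gamma/t_j)-J(\xi,\gamma),\qquad\zeta=\xi+\Pi Z/\sqrt\gamma\in\Gamma .$$

The vector $\zeta$ carries the same information about $\xi$ as $\xi+Z/\sqrt\gamma$, and its $j$th coordinate has noise variance $t_j/\gamma$. Let $m=(m_j(\zeta_j))_j$, where $m_j(\zeta_j)=E(\xi_j\mid\zeta_j)$, and put $R=(I-\Pi)m$. Since $E(\xi\mid\zeta)\in\Gamma$, Lemma 2(a) gives

$$(11)\qquad\Psi'(\gamma)=\tfrac12E|E(\xi\mid\zeta)-m|^2\ge\tfrac12E|R|^2,\qquad\Psi(0)=0 .$$

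We bound $\Psi(1)$ first from above and then from below.

Let $1\le\gamma\le2$. Both $T(MV+Z/\sqrt{2\gamma})$ and $T(V+Z/\sqrt{2\gamma})$ are at most $L$. So Lemma 2(b) gives $J(\xi,\gamma)\ge\frac12\sum_jJ(\xi_j,2\gamma)-L$. Insert this in $\Psi(\gamma)$, where the terms with $j>n$ cancel, and integrate over $[1,2]$. Since $\Psi$ is nondecreasing,

$$\Psi(1)\le L+\sum_i\big[\Phi_{\xi_i}(t_i)-\Phi_{\xi_i}(\tfrac12)\big].$$

Apply Lemma 3(a). The linear terms sum to zero, and we obtain

$$(12)\qquad\Psi(1)+\sum_i(t_i-\tfrac12)^2\le CL .$$

Now let $\frac12\le\gamma\le1$, and put $v_j=m_j'(\zeta_j)$ and $\Theta=\sum_i\ell_i$. The gradients of the $R_j$ along $\Gamma$ are the rows of $B(v)$. We apply Lemma 5 in $\Gamma$, taking as the $B_j$ the rows of $B(\tilde v)$. These involve $v_j$ only for $j\le n$.

The form in (8) is at most $2\sum\ell_ix_i^2$, and the gradient of $\zeta_i$ along $\Gamma$ has squared length $t_i$. Hence, by (7),

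$$E\sum_j\big(|B_j|^2+\|\nabla B_j\|_{HS}^2\big)\le2\sum_i\ell_i\,E\big[v_i^2+t_i\,m_i''(\zeta_i)^2\big]\le C\Theta .$$

Lemma 5 and (8) now give

$$(13)\qquad\Big(\sum_{i<l}w_{il}E(v_i-v_l)^2\Big)^2\le C\,\Theta\,E|R|^2 .$$

Lemma 4 applies to each pair $i<l$ with $t_i,t_l\ge\frac14$ and $D_{il}\le\delta_0$. By (12), the other pairs have total weight at most

$$4\sum_i(t_i-\tfrac12)^2+\frac L{4\delta_0}\le C_1L,$$

where $C_1$ depends only on $p$ and $K$. The sum on the left of (13) is therefore at least $\delta_0(\Theta/2-C_1L)$.

If $\Theta>4C_1L$, then (13) gives $E|R|^2\ge c\Theta$ throughout $\frac12\le\gamma\le1$, and so $\Psi(1)\ge c\Theta$ by (11). In either case (12) shows that $\Theta\le CL$. Together with (9) and (12), this proves (6), and with it Theorem 1. ∎

**PROOF OF THEOREM 2.** We show that, under any coupling, two innovation sequences are unlikely to produce the same observations through distant filters. Duality then gives a set of high probability on which this never happens. Since $d\le1$, we may assume that $\varepsilon\le1$. By enlarging $C$, we may also assume that $n$ exceeds a constant depending on $p$ and $K$.

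LEMMA 7. *If $\kappa=\|M\|\,\|M^{-1}\|$, then $\Delta(M)\le\Delta_0(M)\le10\kappa^2\Delta(M)$.*

PROOF. The first inequality is clear. Given a monomial $G$, put $F=MG-I$ and $s=\sum_k\min\{1,s_k(F)^2\}$. Call a column of $G$ large if its entry exceeds $2\|M^{-1}\|$ in modulus. We have $|Fx|\ge|x|$ for $x$ supported on the large columns, so there are at most $s$ of them.

The remaining columns of $F$ form a matrix of norm at most $2\kappa+1$, whose singular values do not exceed those of $F$. Its squared Hilbert–Schmidt norm is thus at most $(2\kappa+1)^2s$. Letting the large entries tend to zero gives $\Delta_0(M)\le s+(2\kappa+1)^2s\le10\kappa^2s$. ∎

Take $\delta=1/n$ in case (i) and $\delta=n^{-1/3}$ in case (ii). A bar denotes coordinatewise rounding down to $\delta\mathbb Z$, and $\bar\mu$ is the law of $\bar X_1$. Say that $x\in\mathbb R^n$ *explains* $y\in\mathbb R^n$ through $(a,b)$ if

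$$\sum_va_vy_{k-v}=\sum_vb_vx_{k-v}\qquad(q<k\le n).$$

The true innovations $X=(X_1,\dots,X_n)$ explain the observations through the true pair. Let $\mathcal R_\varepsilon$ be the set of all $(\bar x,\bar x')$ such that $x$ and $x'$ explain the same $y$ through admissible pairs $(a,b)$ and $(a',b')$ with $d(b/a,b'/a')\ge\varepsilon$.

LEMMA 8. *Let $\nu,\nu'$ be laws on $\delta\mathbb Z$ satisfying (1) with $p'=p/2$ in place of $p$ and a constant $K'=K'(p,K)$ in place of $K$. Every coupling of $\nu^n$ and $\nu'^n$ gives $\mathcal R_\varepsilon$ probability at most*

$$\beta_\varepsilon=\exp(Cq\log n+Cn\delta^2-cn\varepsilon^2).$$

PROOF. Write this probability as $e^{-L}$, and let $(W,V)$ have the conditional law given $\mathcal R_\varepsilon$. Then $D(W\|\nu^n)\le L$ and $D(V\|\nu'^n)\le L$.

For each point of $\mathcal R_\varepsilon$, fix $x,x',a,b,a',b'$ as in the definition. Let $A$ and $B$ be the $n\times n$ circulant matrices with symbols $a'b$ and $ab'$. Their singular values lie in $[K^{-2},K^2]$, and $Ax-Bx'$ vanishes outside its first $2q$ coordinates.

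The columns of $A$ and $B$ are cyclic shifts of the coefficient vectors of their symbols. Since $n>4q$, each inner product of such columns equals $\langle a'b,z^kab'\rangle$ for some $k$. By Lemma 7,

$$(14)\qquad\Delta(A^{-1}B)\ge c\inf_G\|BG-A\|_{HS}^2\ge cn\inf_{\lambda,k}\|a'b-\lambda z^kab'\|_2^2\ge cn\varepsilon^2 .$$

The matrices $A$ and $B$ depend on $(W,V)$. We remove this dependence by conditioning on a label of small entropy.

Let $r=n^{1+1/p'}$, and let $U$ and $U'$ be $W/r$ and $V/r$ rounded toward zero to integer vectors. Use Lemma 1(d) with $m=n$, and then Lemma 1(a). This gives

$$H(U_i)\le n^{-2}+\frac2{p'}\Big[D(W_i\|\nu)+\log\big(1+K'(2n/r)^{p'}\big)\Big].$$

Summing over $i$, and treating $U'$ likewise, we find that $H(U,U')\le C(1+L)$.

The vector $w=A(W-rU)-B(V-rU')$ has length at most $Cr\sqrt n$. It lies within $C\delta\sqrt n$ of the span of $e_1,\dots,e_{2q}$ and the cyclic shifts of $U$ and $U'$ by $0,\dots,2q$ places. This span is determined by $(U,U')$ and has dimension at most $6q+2$. Hence we can choose $\hat w$ with $|w-\hat w|\le1+C\delta\sqrt n$ from a set of at most $n^{Cq}$ points determined by $(U,U')$.

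The possible pairs $(A,B)$ form a bounded set in a normed space of dimension at most $4q+2$. So we can choose a pair $(\hat A,\hat B)$ from a fixed list of at most $n^{Cq}$ of them, within $1/(r\sqrt n)$ of $(A,B)$ in operator norm.

The label $\Lambda=(U,U',\hat w,\hat A,\hat B)$ satisfies $H(\Lambda)\le C(L+q\log n)$. With $M=\hat A^{-1}\hat B$ and a vector $u$, both determined by $\Lambda$, we have

$$|W-M(V+u)|\le C(1+\delta\sqrt n).$$

Apply (6) conditionally on $\Lambda$, noting that $T$ is translation invariant, and average using Lemma 1(b). By (14),

$$cn\varepsilon^2\le C(L+q\log n+n\delta^2).$$

This is the assertion. ∎

LEMMA 9. *Let $\delta=n^{-1/3}$. There is a set $\mathcal N$ of at most $\exp(Cn^{2/3}\log n)$ laws as in Lemma 8 with the following property. For each $\mu$ satisfying (1) there is $\nu\in\mathcal N$ such that, for all $F\subset(\delta\mathbb Z)^n$,*

$$\bar\mu^n(F)\le\exp(Cn^{1-p/12})\,\nu^n(F)^{p/(8+p)} .$$

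PROOF. Let $\lambda$ be the law on $\delta\mathbb Z$ proportional to $(1+|z|)^{-1-p}$. Put $\mu_0(z)=\delta^3\lfloor\bar\mu(z)/\delta^3\rfloor$ for $|z|\le1/\delta$, and $\mu_0(z)=0$ elsewhere. Let $\nu=(1-\delta)\mu_0+\omega\lambda$, where $\omega\ge\delta$ makes the total mass one.

At most $(1+\delta^{-3})^{3\delta^{-2}}$ laws arise in this way. Their moments of order $p/2$ are bounded, and $\nu$ is within $C\delta^p$ of $\bar\mu$ in total variation. So they are as in Lemma 8 when $n$ is large.

If $|z|\le1/\delta$ and $\bar\mu(z)\ge\delta^{5/2}$, then $\bar\mu(z)/\nu(z)\le1+C\delta^{1/2}$. The other points have total $\bar\mu$-mass at most $C\delta^p$, and at them the ratio is at most $C\delta^{-2}(1+|z|)^{1+p}$. The Cauchy–Schwarz inequality gives

$$\sum_z\bar\mu(z)\big(\bar\mu(z)/\nu(z)\big)^{p/8}\le1+C\delta^{1/2}+C\delta^{-p/4}\delta^{p/2}\le1+C\delta^{p/4}.$$

Take the $n$th power and apply Hölder's inequality with exponent $1+p/8$. ∎

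We can now construct the estimators. In case (i) let $\mathcal N=\{\bar\mu\}$, and in case (ii) take $\mathcal N$ from Lemma 9. Let $Q$ be the average of the laws $\nu^n$, $\nu\in\mathcal N$. A coupling of $Q$ with itself splits into $|\mathcal N|^2$ measures, each with marginals dominated by some $\nu^n$ and $\nu'^n$. Each of these extends to a coupling of $\nu^n$ and $\nu'^n$. By Lemma 8, every coupling of $Q$ with itself gives $\mathcal R_\varepsilon$ probability at most $\beta=|\mathcal N|^2\beta_\varepsilon$.

Choose a finite set of $Q$-measure at least $1-\beta$. On two copies of it, form the bipartite graph with edges $\mathcal R_\varepsilon$ and vertex capacities given by $Q$. Every flow in this graph extends to a coupling, and so has value at most $\beta$. By the max-flow min-cut theorem, there is a vertex cover of weight at most $\beta$. Deleting its points leaves a finite set $\Omega_\varepsilon$ with

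$$(15)\qquad(\Omega_\varepsilon\times\Omega_\varepsilon)\cap\mathcal R_\varepsilon=\emptyset,\qquad Q(\Omega_\varepsilon^c)\le2\beta .$$

Since $\nu^n\le|\mathcal N|\,Q$, and by Lemma 9 in case (ii), it follows that

$$(16)\qquad P\{\bar X\notin\Omega_\varepsilon\}\le\exp(r_n-cn\varepsilon^2).$$

Here $r_n=Cq\log n$ in case (i), and $r_n=Cq\log n+Cn^{1-p/12}$ in case (ii). In case (ii), $\Omega_\varepsilon$ does not depend on $\mu$.

For $k=1,\dots,n$ put $\Omega^k=\bigcap_{j=k}^n\Omega_{j/n}$. Given the observations, find the least $k$ for which some $x$ with $\bar x\in\Omega^k$ explains them through an admissible pair $(\hat a,\hat b)$, and set $\hat\alpha=\hat b/\hat a$. If there is no such $k$, set $\hat\alpha=1$. All these conditions are semialgebraic, so the choice can be made measurably.

Suppose that $\bar X\in\Omega^k$. Then the selected $\bar x$ also lies in $\Omega^k\subset\Omega_{k/n}$, and (15) gives $d(\hat\alpha,\alpha)<k/n$. By (16),

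$$P\{d(\hat\alpha,\alpha)\ge k/n\}\le n\exp(r_n-ck^2/n).$$

Take $k=\lfloor n\varepsilon\rfloor$, so that $k^2/n\ge n\varepsilon^2-2$; the case $k=0$ is trivial. After enlarging $C$, this gives (4) and (5). ∎
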